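# Error-Correcting Extragradient-Based Algorithms for Stochastic Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic monotone variational inequalities with separable structure when an adaptive adversary may overwrite any $k$ outputs of the oracle. Without corruption, the accelerated gradient-extragradient (AG-EG) algorithm of Yuan et al. [2023] reaches mean-square error $\varepsilon^2$ in $\mathcal O(K\log(1/\varepsilon)+\sigma^2/(\mu\varepsilon)^2)$ calls, where $K=1+\sqrt{L/\mu}+M/\mu$. The usual way to withstand corruption and reach confidence $1-\delta$ multiplies both terms by $\ell\asymp k+\log(1/\delta)$. We show that the optimization term need not pay this factor. For every fixed $\theta>0$, a recursive, self-checking algorithm succeeds in $\mathcal O(K\log(1/\varepsilon)+\ell\sigma^2/(\mu\varepsilon)^2+\ell^{1+\theta})$ calls, with only a variance bound on the noise. The first two terms match lower bounds, and the exponent of the third cannot be smaller than one. Thus an $N$-call method can keep the optimal accelerated rate with $N^{1-\theta}$ arbitrary outputs and failure probability $\exp(-N^{1-\theta})$. The same algorithm covers strongly-convex-strongly-concave saddle-point problems and bilinear games.

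## 1 Introduction

A variational inequality (VI) with separable structure asks for a point $z^*$ with

$$0\in\mathcal W(z^*),\qquad \mathcal W=\nabla\mathcal F+\mathcal H+\partial J. \tag{1}$$

Here $\mathcal F$ is convex and $L$-smooth, $\mathcal H$ is monotone and $M$-Lipschitz, and $J$ is a simple convex function that also encodes the constraints. The first two terms are observed through an unbiased oracle of variance $\sigma^2$. The leading example is the bilinearly coupled saddle-point problem

$$\min_x\max_y\ F(x)+x^\top\mathbf By-G(y). \tag{2}$$

Suppose that $\mathcal F$ is $\mu$-strongly convex and that $\|z_0-z^*\|\le\Gamma_0$. Yuan et al. [2023, Corollary 2.8] proved that AG-EG with scheduled restarting attains $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ within

$$\mathcal O\Big(K\log\frac{\Gamma_0}{\varepsilon}+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big),\qquad K:=1+\sqrt{\frac L\mu}+\frac M\mu, \tag{3}$$

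calls. This rate is optimal, but it depends on every oracle output being sound. One overwritten output can move the result arbitrarily far. Even without corruption, a mean-square bound gives only polynomial dependence on the failure probability $\delta$.

The classical remedy runs the method $\mathcal O(k+\log(1/\delta))$ times and takes a median, where $k$ bounds the number of bad outputs [Nemirovski and Yudin, 1983]. This multiplies all of (3) by $k+\log(1/\delta)$. The high-probability guarantees of Davis et al. [2021], Gorbunov et al. [2020] and Sadiev et al. [2023] also multiply the condition-number term by $\log(1/\delta)$. Such a factor is necessary on the statistical term. We remove it from the optimization term. Appendix A discusses earlier work in more detail.

### 1.1 Main Contributions

Put $\ell=k+\lceil\log(1/\delta)\rceil+2$.

1. For every $\theta\in(0,1]$, we find an $\varepsilon$-optimal point with probability $1-\delta$, against any $k$ adaptive corruptions, using
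$$C_\theta\Big(K\log\frac{\Gamma_0}{\varepsilon}+\frac{\ell\,\sigma^2}{\mu^2\varepsilon^2}+\ell^{1+\theta}\Big) \tag{4}$$
calls [§2.5, Theorem 2.7]. There are no hidden logarithms. The case $k=0$, $\delta=1/2$ recovers (3), including its mean-square guarantee.

2. The bound is optimal up to a constant whenever its last term does not dominate [§2.6, Proposition 2.9]. For example, with fixed accuracy, $\sigma\le\mu\varepsilon$ and $\ell=K^{0.99}$, we use $\mathcal O(K)$ calls, while repetition uses order $K^{1.99}$. We know of no earlier result of this kind, even for minimizing a smooth strongly convex function with exact gradients.

3. If the uncorrupted outputs are exact, a constant fraction of all outputs may be corrupted, at the price of an arbitrarily small increase in the exponent of the optimization term [§2.6, Theorem 2.10].

The method rests on a self-similarity of (1). A problem of size $K$ reduces to $\mathcal O(m)$ problems of the same form and of size $K/m$, and a proposed solution of each can be checked by evaluating an operator at one point. We apply this reduction recursively and spend about as many calls checking each solution as finding it. Fooling a check then costs the adversary about $1/m$ of the work that it destroys.

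**Organization.** Section 2 develops the algorithm and states its guarantees. Section 3 treats saddle-point problems, and Section 4 concludes. The proofs are in Appendices B and C.

**Notation.** Norms are Euclidean, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. We write $a\vee b=\max(a,b)$ and $[a]_+=a\vee0$. The symbol $C$ denotes an absolute constant and $C_\theta$ a constant depending only on $\theta$; both may change from line to line.

## 2 Error-Correcting Accelerated Gradient-Extragradient Algorithm

### 2.1 Setting and Assumptions

Let $\mathcal Z$ be a closed convex subset of a Euclidean space. Let $J$ be proper, closed and convex, with $\operatorname{dom}J\subseteq\mathcal Z$. The projection $P_{\mathcal Z}$ and the proximal maps of $J$ are available.

**Assumption 2.1 (Monotonicity, smoothness and error bound).** *On $\mathcal Z$, the function $\mathcal F$ is convex with $L$-Lipschitz gradient, and $\mathcal H$ is monotone and $M$-Lipschitz. Problem (1) has a solution $z^*$, and for some $\mu>0$,*
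$$\mu\|z-z^*\|\le\|g\|\qquad\text{whenever } g\in\mathcal W(z). \tag{5}$$

Condition (5) holds if $\mathcal F$ is $\mu$-strongly convex. It also holds for nonsingular bilinear games.

**Assumption 2.2 (Noise and corruption).** *A call at $(x,y)\in\mathcal Z^2$ generates $\nabla\mathcal F(x)+\mathcal H(y)+\Delta$. Conditionally on the whole history, $\mathbb E\Delta=0$ and $\mathbb E\|\Delta\|^2\le\sigma^2$. On at most $k$ calls, an adversary replaces this vector by an arbitrary one. The adversary knows the problem, the algorithm, the history and the current $\Delta$, but not future noise.*

One call consists of one stochastic gradient and one stochastic operator value. The oracle of Yuan et al. [2023] is the case $k=0$, with $\sigma\le\sigma_{\rm Str}+\sigma_{\rm Bil}$ in their notation.

The algorithm knows $L,M,\mu,\sigma,k$ and a bound $\Gamma_0\ge\|z_0-z^*\|$. A point is *$\varepsilon$-optimal* if it lies within distance $\varepsilon$ of $z^*$. Throughout, $0<\varepsilon\le\Gamma_0/2$ and $0<\delta\le1/2$.

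### 2.2 Checkable Tasks

A *field* is a map on $\mathcal Z$ of the form

$$\mathcal G(z)=\underbrace{\nabla\mathcal F((1-a)u+az)}_{\nabla f(z)}+\underbrace{\mathcal H(z)+\beta z+u'}_{h(z)},$$

where $a\in(0,1]$, $u\in\mathcal Z$, $\beta\ge0$ and the vector $u'$ are known. The function $f$ is convex and $L_{\mathcal G}$-smooth with $L_{\mathcal G}=aL$. The map $h$ is monotone and $M_{\mathcal G}$-Lipschitz with $M_{\mathcal G}=M+\beta$. One oracle call gives a noisy value of any field. The original field is $\mathcal G_\circ=\nabla\mathcal F+\mathcal H$.

A *candidate* is a pair $(y,j)$ with $j\in\partial J(y)$. We use two kinds of *task*. Each has a size, and each assigns a defect to every candidate.

- A **proximal task** $(\mathcal G,\lambda,v)$, with $\lambda>0$, has size $\sqrt{L_{\mathcal G}/\lambda}+M_{\mathcal G}/\lambda$ and defect
$$\Big[\|\mathcal G(y)+j+\lambda(y-v)\|-\tfrac\lambda2\|y-v\|\Big]_+.$$
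Its *solution* $\bar z$ is the unique zero of the strongly monotone operator $\mathcal G+\partial J+\lambda(\cdot-v)$.

- A **contraction task** $(s,v)$, with $s\ge1$ an integer, has field $\mathcal G=\mathcal G_\circ$, size $12Ks$ and defect
$$\Big[\|\mathcal G(y)+j\|-8^{-s}\mu\|y-v\|\Big]_+.$$

An *answer* is a triple $(y,j,\hat{\mathcal G})$, consisting of a candidate and an estimate of $\mathcal G(y)$. Its *error* is the larger of the defect and $\|\hat{\mathcal G}-\mathcal G(y)\|$.

Substituting $\hat{\mathcal G}$ for $\mathcal G(y)$ in the defect gives the *observed defect*. It differs from the true defect by at most $\|\hat{\mathcal G}-\mathcal G(y)\|$. A candidate can therefore be checked without trusting the computation that produced it.

### 2.3 Acceleration as a Reduction between Tasks

The following scheme combines the interpolation steps of AG-EG with the hybrid proximal extragradient step of Solodov and Svaiter [1999] and Monteiro and Svaiter [2013].

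> **Algorithm 1: Proximal AG-EG.** The input is a proximal task $(\mathcal G,\lambda,v)$ with $\mathcal G=\nabla f+h$, and a length $T$. Set $w_0=v$ and take any $x_0\in\mathcal Z$. For $t=1,\dots,T$:
>
> 1. Put $\alpha_t=\frac2{t+1}$, $\eta_t=\frac{10^4\,t}{\lambda T(T+1)}$ and
> $$\mathcal G_t(y)=\nabla f((1-\alpha_t)x_{t-1}+\alpha_ty)+h(y)+\lambda(y-v).$$
> 2. Obtain an answer $(y_t,j_t,\hat{\mathcal G}_t)$ to the proximal task $(\mathcal G_t,1/\eta_t,w_{t-1})$.
> 3. Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t$ and $w_t=w_{t-1}-\eta_t(\hat{\mathcal G}_t+j_t)$.
>
> Output $x_T$.

**Lemma 2.3 (One run).** *If the input has size at most $\kappa$, each subtask has size at most $10^4(\kappa+1)/T$. For arbitrary answers, let $\rho_t$ be their defects and put $e_t=\hat{\mathcal G}_t-\mathcal G_t(y_t)$. There are vectors $\omega_t$ of norm at most one, with $\omega_t$ determined before $\hat{\mathcal G}_t$ is chosen, such that*

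$$\|x_T-\bar z\|\le\frac{\|v-\bar z\|+5E}{100},\qquad E=\Big(\sum_{t=1}^T\eta_t^2(2\rho_t^2+\|e_t\|^2)\Big)^{1/2}+\max_{n\le T}\Big|\sum_{t\le n}\eta_t\langle e_t,\omega_t\rangle\Big|. \tag{6}$$

*In particular, if $\bar\rho$ is the $\eta_t$-weighted mean of the errors of the answers, then*
$$\|x_T-\bar z\|\le\|v-\bar z\|/100+750\,\bar\rho/\lambda. \tag{7}$$

A small distance cannot be checked directly. Recursive regularization [Allen-Zhu, 2018, Lan et al., 2023] converts it into a small defect, so that the output has the same form as the answers used to compute it.

**Lemma 2.4 (Self-reduction).** *Let $m\ge1$, $\kappa\ge1/2$, $I=\lceil\log_2(4m)\rceil$ and $C_0=4\cdot10^5$. For every task of size at most $m\kappa$, there is a procedure that poses a sequence of subtasks of size at most $\kappa$, makes no oracle calls itself, and has the following properties.*

*(i) Each subtask has a grade $i\in\{0,\dots,I\}$. At most $C_0m2^{-i}$ subtasks have grade $i$.*

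*(ii) For arbitrary answers, the procedure returns a candidate of defect at most $C_0\sum_i\bar\rho_i$. Here $\bar\rho_i$ is a convex combination of the errors of the grade-$i$ answers, or zero if there are none.*

*The number of subtasks, their grades and the weights do not depend on the answers.*

The two lemmas are proved in §C.1 and §C.2.

### 2.4 Recursive Checking

Fix $\theta\in(0,1]$ and set

$$D=\lceil2/\theta\rceil,\qquad m=\lceil(2\ell)^{1/D}\rceil,\qquad C_1=(100C_0)^2,\qquad V_d=V_0m^d.$$

The constant $V_0\ge8$ is a multiple of four that depends only on $\theta$; it is fixed in §B.2. Note that $2\ell\le m^D\le C_\theta\ell$ and $m^2\le8\ell^\theta$.

Checks use the *median of means* of Nemirovski and Yudin [1983]; see also Hsu and Sabato [2016]. For each of $V$ group means, take the smallest ball centered there that contains more than $V/2$ of the means. The estimate is a mean whose ball has the least radius.

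> **Algorithm 2: $\mathrm{Solve}_d(\text{task},b)$.** The task has size at most $m^d/2$, and $b\ge1$ is an integer. The tolerance is $\rho=\sigma/\sqrt b$.
>
> **Level $d=0$.** The task is necessarily proximal. Average $4b$ noisy values of $\mathcal G$ at $P_{\mathcal Z}v$ to get $\tilde{\mathcal G}$. Set
> $$y=\operatorname{prox}_{J/\lambda}(v-\tilde{\mathcal G}/\lambda),\qquad j=\lambda(v-y)-\tilde{\mathcal G}.$$
> Average $4b$ noisy values at $y$ to get $\hat{\mathcal G}$. Return $(y,j,\hat{\mathcal G})$.
>
> **Level $d\ge1$.** Repeat the following *attempt* until one is accepted.
>
> 1. Obtain $(y,j)$ from Lemma 2.4 with $\kappa=m^{d-1}/2$. Answer each grade-$i$ subtask by $\mathrm{Solve}_{d-1}(\cdot,\,C_1(i+1)^4b)$.
> 2. *Check:* compute a median-of-means estimate $\hat{\mathcal G}$ of $\mathcal G(y)$ from $V_d$ groups of $C_1b$ fresh calls.
> 3. If the observed defect is at most $2\rho/3$, accept and return $(y,j,\hat{\mathcal G})$. Otherwise reject.

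Checks below the top level may be fooled. The next theorem bounds the resulting loss.

**Theorem 2.5 (Error-correcting solver).** *Suppose Assumptions 2.1 and 2.2 hold with $\sigma>0$. Consider invocations of $\mathrm{Solve}_D(\cdot,1)$ on adaptively chosen tasks of size at most $\ell$. There is a number $W\le C_\theta\ell^\theta$ for which the following hold, conditionally on the preceding history.*

*(i) If a procedure makes at most $n$ such invocations and at most $n\ell$ other oracle calls, then*
$$\mathbb P(\text{it makes more than }x\text{ calls})\le2e^{-x/(8W)}\qquad\text{for all integers }x\ge C_\theta n\ell+8Wk.$$

*(ii) The error $\zeta$ of each returned answer satisfies $\|\zeta\|_{L^{2\ell}}\le C_\theta\sigma$.*

The proof is in §B.2.

### 2.5 Error Correction with Scheduled Restarting

Algorithm 2 solves tasks to the noise level $\sigma$. To go below that level, an outer loop averages the noise.

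An *epoch* of length $T$ started at $z$ runs Algorithm 1 on $(\mathcal G_\circ,\mu/8,z)$. It answers the $t$-th subtask as follows.

1. Call $\mathrm{Solve}_D(\cdot,1)$ to obtain $(y_t,j_t,\check{\mathcal G}_t)$.
2. Draw $\ell$ fresh values of $\mathcal G_t$ at $y_t$.
3. Project each value onto the ball of radius $2\sigma\sqrt T$ about $\check{\mathcal G}_t$, and let $\hat{\mathcal G}_t$ be their average.

Truncation around a reference value goes back to Nazin et al. [2019].

**Theorem 2.6 (Convergence in one epoch).** *Under the assumptions of Theorem 2.5, if $T\ge10^5K/\ell$, then*
$$\|x_T-z^*\|_{L^\ell}\le\frac14\|z-z^*\|_{L^\ell}+\frac{C_\theta\,\sigma}{\mu\sqrt T}.$$

The proof is in §B.3. The full algorithm uses two constants $C_3,C_4$ that depend only on $\theta$.

> **Algorithm 3: Error-correcting AG-EG with scheduled restarting.** Replace $\sigma$ by $\sigma\vee\mu\varepsilon$, and put $\nu=\sigma^2/(\mu\varepsilon)^2$.
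>
> 1. If $\ell<12K$, set $z=z_0$ and $\Gamma=\Gamma_0$.
> 2. Otherwise put $s=\lfloor\ell/(12K)\rfloor$. Starting from $z=z_0$, repeat the following $\lceil s^{-1}\log_7(\Gamma_0/\varepsilon)\rceil$ times: apply $\mathrm{Solve}_D(\cdot,1)$ to the contraction task $(s,z)$, and replace $z$ by the returned point. Set $\Gamma=C_3\sigma/\mu$.
> 3. Put $S=\lceil\log_4(6\Gamma/\varepsilon)\rceil$. For $i=S-1,\dots,0$, replace $z$ by the output of an epoch of length $T_i=\lceil10^5K/\ell+C_42^{-i}\nu\rceil$.
>
> Output $\hat z=z$. If the budget of $N$ calls runs out first, output $\hat z=z_0$.

**Theorem 2.7 (Oracle complexity of error-correcting AG-EG).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\theta\in(0,1]$. There is a budget*

$$N\le C_\theta\left(\Big(1+\sqrt{\frac L\mu}+\frac M\mu\Big)\log\frac{\Gamma_0}\varepsilon+\frac{\ell\,\sigma^2}{\mu^2\varepsilon^2}+\ell^{1+\theta}\right),\qquad \ell=k+\Big\lceil\log\frac1\delta\Big\rceil+2,$$

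*with which Algorithm 3 returns an $\varepsilon$-optimal point with probability at least $1-\delta$. If the budget is increased by $C_\theta\ell^\theta\log(\Gamma_0/\varepsilon)$, then also $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$.*

The proof is in §B.4.

**Remark 2.8.** Taking $k=0$, $\delta=1/2$ and $\theta=1$ gives (3), including its Euclidean proximal version. Taking $k=0$ and small $\delta$ strengthens the conclusion of Yuan et al. [2023] under their own assumptions: the dependence on $1/\delta$ is logarithmic and does not multiply $K$.

### 2.6 Optimality

For $K$ above an absolute constant, the term $K\log(\Gamma_0/\varepsilon)$ is necessary for linear-span methods in high dimension, even with an exact oracle [Nesterov, 2004, Zhang et al., 2022]. For unconstrained problems with $J=0$, Algorithm 3 belongs to this class. A standard two-point construction [cf. Devroye et al., 2016] gives the other lower bounds.

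**Proposition 2.9 (Lower bounds).** *Let $\delta\le1/8$. Suppose a possibly randomized algorithm makes at most $N$ calls and returns an $\varepsilon$-optimal point with probability at least $1-\delta$ on every one-dimensional instance with $L=\mu$, $\mathcal H=0$ and $J=0$. Then $N>2k$. If $\sigma\ge3\mu\varepsilon$, then also $N\ge\ell\sigma^2/(28\mu^2\varepsilon^2)$.*

Hence (4) is optimal up to $C_\theta$ whenever $\ell^{1+\theta}$ is at most the sum of its other two terms. Since $\theta$ is arbitrary, it is also optimal up to a factor $\ell^{o(1)}$ for all $\ell$, provided that $\sigma\ge3\mu\varepsilon$ or $\log(1/\delta)\le k$.

Without noise, the loss can be moved from $k$ to the optimization term.

**Theorem 2.10 (A constant fraction of corruptions).** *Suppose Assumptions 2.1 and 2.2 hold with $\sigma=0$. For every $\theta\in(0,1]$, a deterministic algorithm always finds an $\varepsilon$-optimal point within*
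$$C_\theta\Big(\big(K\log(\Gamma_0/\varepsilon)\big)^{1+\theta}+k\Big)$$
*calls.*

These two results are proved in §B.5 and §B.6.

## 3 Implications for Specific Instances

### 3.1 Strongly-Convex-Strongly-Concave Saddle-Point Problem

In (2), let $F$ be $L_F$-smooth and $\mu_F$-strongly convex, and let $G$ be $L_G$-smooth and $\mu_G$-strongly convex. As in Yuan et al. [2023, §3.1], use the variables $(x,\sqrt{\mu_G/\mu_F}\,y)$, and measure distances and noise in these variables. Assumption 2.1 then holds with

$$\mu=\mu_F,\qquad L=L_F\vee\frac{\mu_F}{\mu_G}L_G,\qquad M^2=\frac{\mu_F}{\mu_G}\lambda_{\max}(\mathbf B^\top\mathbf B).$$

**Corollary 3.1.** *With $k$ corruptions and confidence $1-\delta$, problem (2) has oracle complexity at most*
$$C_\theta\left(\Big(\sqrt{\frac{L_F}{\mu_F}\vee\frac{L_G}{\mu_G}}+\sqrt{\frac{\lambda_{\max}(\mathbf B^\top\mathbf B)}{\mu_F\mu_G}}\Big)\log\frac{\Gamma_0}\varepsilon+\frac{\ell\,\sigma^2}{\mu_F^2\varepsilon^2}+\ell^{1+\theta}\right).$$

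### 3.2 Bilinear Games

Let $F$ and $G$ be affine, and let $\mathbf B$ be square and nonsingular. Then $\mathcal W$ is affine, and the extreme singular values of its linear part are those of $\mathbf B$. Assumption 2.1 holds with $L=0$, $M^2=\lambda_{\max}(\mathbf B^\top\mathbf B)$ and $\mu^2=\lambda_{\min}(\mathbf B\mathbf B^\top)$.

**Corollary 3.2.** *With $k$ corruptions and confidence $1-\delta$, a bilinear game has oracle complexity at most*
$$C_\theta\left(\sqrt{\frac{\lambda_{\max}(\mathbf B^\top\mathbf B)}{\lambda_{\min}(\mathbf B\mathbf B^\top)}}\log\frac{\Gamma_0}\varepsilon+\frac{\ell\,\sigma^2}{\lambda_{\min}(\mathbf B\mathbf B^\top)\,\varepsilon^2}+\ell^{1+\theta}\right).$$

The first terms of these corollaries match the uncorrupted deterministic lower bounds of Zhang et al. [2022] and Ibrahim et al. [2020], respectively.

## 4 Conclusions

The optimal accelerated rate for separable VIs survives an almost linear number of arbitrary oracle outputs. Under a variance bound alone, it also holds with almost exponentially small failure probability.

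Two limitations remain. We have not determined whether $\ell^{1+\theta}$ can be replaced by $\ell$ in (4); our recursion loses a constant factor at each of its $D$ levels. The constants are also very large, so the results concern oracle complexity and do not yet give a practical method.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Y. Chen, G. Lan and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.
- A. Das, D. Nagaraj, S. Pal, A. Suggala and P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135, 2024.
- D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.
- L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
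- T. van Erven, S. Sachs, W. Koolen and W. Kotłowski. Robust online convex optimization in the presence of outliers. *COLT*, 2021.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- P. Gács. Reliable computation with cellular automata. *J. Comput. Syst. Sci.*, 1986.
- E. Gorbunov, M. Danilova and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend. *ICML*, 2023.
- A. Jambulapati, J. Li, T. Schramm and K. Tian. Robust regression revisited: acceleration and improved estimation rates. *NeurIPS*, 2021.
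- Y. Ji, G. Lan and J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
- D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization. arXiv:2411.14601, 2024.
- G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
- G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. *ICLR*, 2026.
- A. Lobanov, D. Dvinskikh and A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415, 2026.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
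- A. Nazin, A. Nemirovsky, A. Tsybakov and A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. arXiv:1907.02707, 2019.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B*, 2020.
- R. Rivest, A. Meyer, D. Kleitman, K. Winklmann and J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.*, 1980.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*, 2023.
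- L. Schulman. Communication on noisy channels: a coding theorem for computation. *FOCS*, 1992.
- M. Solodov and B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- H. Yuan, C. J. Li, G. Gidel, M. I. Jordan, Q. Gu and S. S. Du. Optimal extragradient-based algorithms for stochastic variational inequalities with separable structure. *NeurIPS*, 2023.
- H. Zhang et al. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
- J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Related Work

Table 1 compares guarantees for (1), with $\nu=\sigma^2/(\mu\varepsilon)^2$.

| Method | Oracle calls | Corruptions |
|---|---|---|
| AG-EG with Markov's inequality | $K\log\frac{\Gamma_0}{\varepsilon\delta}+\nu/\delta$ | none |
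| Median of $\mathcal O(\ell)$ runs of AG-EG | $\ell K\log\frac{\Gamma_0}\varepsilon+\ell\nu$ | $k$ |
| Theorem 2.7 | $K\log\frac{\Gamma_0}\varepsilon+\ell\nu+\ell^{1+\theta}$ | $k$ |
| Lower bound for $\nu\ge9$ (§2.6) | $K\log\frac{\Gamma_0}\varepsilon+\ell\nu$ | $k$ |

*Table 1: Complexity of finding an $\varepsilon$-optimal point with probability $1-\delta$, up to constants.*

**High-probability bounds.** Nazin et al. [2019], Gorbunov et al. [2020], Davis et al. [2021] and Sadiev et al. [2023] obtain logarithmic dependence on $1/\delta$ without light tails. Lobanov et al. [2026] obtain accelerated bounds under generalized smoothness, optimal up to logarithms. Das et al. [2024], Liu [2026] and H. Zhang et al. [2026] sharpen the statistical term for minimization by using an additional directional moment bound. We assume only the variance bound, for which Proposition 2.9 shows that the term $\ell\nu$ is necessary.

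**Corrupted information.** Prasad et al. [2020] and Jambulapati et al. [2021] estimate each gradient robustly from contaminated data. Our adversary may concentrate its budget on one iteration, so protecting every iteration in that way requires more than $2k$ calls each. Van Erven et al. [2021] obtain an additive cost for outliers in online convex optimization, where acceleration is not at issue.

The idea of checking a computation and redoing the failed parts comes from searching with errors [Rivest et al., 1980, Feige et al., 1994]. Correcting errors at several scales comes from reliable computation and communication [Gács, 1986, Schulman, 1992].

**Acceleration and regularization.** AG-EG builds on Chen et al. [2017]. Nested accelerated schemes were used by Lan and Ouyang [2021] and by Kovalev and Borodich [2024] to separate oracle complexities. Recursive regularization is due to Allen-Zhu [2018]; see Lan et al. [2023] for its use without logarithmic loss and Ji et al. [2026] for stochastic VIs. Proximal steps under (5) go back to Rockafellar [1976]. Our contribution is to use these tools to make acceleration checkable at every scale, and to bound the cost of the checks that fail.

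## B Proofs of Main Results

### B.1 Auxiliary Lemmas

**Lemma B.1.** *(a) Let $\bar z$ solve the proximal task $(\mathcal G,\lambda,v)$. Every candidate satisfies*
$$\lambda\|y-\bar z\|\le\|\mathcal G(y)+j+\lambda(y-v)\|.$$
*If $z'$ is a zero of $\mathcal G+\partial J$, then $\|v-\bar z\|\le\|v-z'\|$.*

*(b) For $q=1,\dots,n$, let $(y_q,j_q)$ have defect $\rho_q$ for the contraction task $(s,y_{q-1})$. Then*
$$\mu\|y_n-z^*\|\le\|\mathcal G_\circ(y_n)+j_n\|\le7^{-ns}\mu\|y_0-z^*\|+2\sum_{q=1}^n7^{q-n}\rho_q.$$

**Lemma B.2.** *Consider a check in Algorithm 2 with $V$ groups and tolerance $\rho$. Let $Q$ be the $(V/4)$-th largest norm among the group averages of the noise $\Delta$, before any corruption. If at most $V/4$ calls of the check are corrupted, then $\|\hat{\mathcal G}-\mathcal G(y)\|\le3Q$. Moreover, conditionally on the history before the check,*
$$\mathbb P(Q>t\rho)\le(500t)^{-V/2}\qquad(t>0).$$

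Both lemmas are proved in §C.3.

We also use the following case of Pinelis [1994, Theorem 4.1]. Let $(X_n)$ be a martingale in a Hilbert space with $X_0=0$. Suppose its increments have norm at most $a$, and their conditional second moments sum to at most $\varsigma^2$. Then, for $p\ge2$,

$$\big\|\max_n\|X_n\|\big\|_{L^p}\le C(\varsigma\sqrt p+ap). \tag{8}$$

### B.2 Proof of Theorem 2.5

**Step 1. Pricing the attempts.** Every batch parameter in the recursion is at most

$$b_{\max}=\big(C_1(I+1)^4\big)^D\le C_\theta m.$$

Put

$$C_2=C_1(1+300C_0),\qquad c_d=V_0(C_2m)^d,\qquad W=V_0C_2^Dm\,b_{\max}.$$

The ratio $W/V_0$ is at most $C_\theta m^2$, with a constant independent of $V_0$. We can therefore fix $V_0$, depending only on $\theta$, so that $e^{V_1}\ge16W$ for all $m\ge2$. Then $W\le C_\theta\ell^\theta$ and $c_D\le C_\theta\ell$.

Define the *price* of a level-1 attempt to be its exact number of calls, which is known when it starts. For $d\ge2$, define the price of a level-$d$ attempt to be $c_db$. A level-0 invocation uses $8b\le c_0b$ calls. Since $\sum_{i\ge0}2^{-i}(i+1)^4=300$,

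$$C_1V_db+\sum_iC_0m2^{-i}\cdot c_{d-1}C_1(i+1)^4b\le c_db.$$

It follows that a level-1 price is at most $c_1b$. It also follows that the price of a higher attempt covers its own check and the prices of the first attempts of all its subtasks. Every level-$d$ price is at most $Wm^{d-1}$.

Let $N_0=n(c_D+\ell)$. Every attempt is either a first attempt or follows a rejected attempt of the same price. Hence, if call number $x+1$ is made,

$$x<N_0+\sum\text{price}, \tag{9}$$

where the sum is over the attempts rejected within the first $x$ calls.

**Step 2. Charging the rejections.** Call a check *wrong* if $\|\hat{\mathcal G}-\mathcal G(y)\|>\rho/3$. A check that is not wrong accepts every candidate of defect at most $\rho/3$, and any answer that it accepts has error at most $\rho$.

The tolerance of a grade-$i$ subtask is $\rho^{(i)}=\rho/(100C_0(i+1)^2)$, so

$$C_0\sum_i\rho^{(i)}\le\rho/50. \tag{10}$$

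Suppose that an attempt of level $d\ge2$ is rejected. If its own check is not wrong, its candidate has defect greater than $\rho/3$. By Lemma 2.4 and (10), some subtask then received an answer with error above its tolerance, so the check that accepted that answer was wrong.

In either case, charge the rejected attempt to a wrong check. A rejecting check is charged only for its own attempt, and an accepting check only for its parent attempt. Thus each check is charged at most once, and a check with $V$ groups is charged at most $WV$.

Now consider level 0, where $L_{\mathcal G}+M_{\mathcal G}\le\lambda/2$ and $\|y-P_{\mathcal Z}v\|\le\|y-v\|$. The residual $\mathcal G(y)+j+\lambda(y-v)$ equals $\mathcal G(y)-\tilde{\mathcal G}$. Without corruption, the error of the answer is therefore at most $\|\bar\Delta\|+\|\bar\Delta'\|$, where $\bar\Delta,\bar\Delta'$ are the two noise averages. This sum has conditional mean at most the level-0 tolerance.

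For a level-1 attempt, substitute these sums for the errors in Lemma 2.4(ii), and call the resulting bound $\Xi$. It is defined whether or not corruption occurs. By (10), its conditional mean is at most $\rho/50$. Call the attempt *noisy* if $\Xi>\rho/3$; this has conditional probability at most $1/16$.

A rejected level-1 attempt has a wrong check, contains a corrupted level-0 call, or is noisy. In the first case, charge it to its check. In the second, charge its price, at most $W$, to the corrupted call.

Finally, call a check *unlucky* if $Q>\rho/9$. By Lemma B.2, this has conditional probability at most $(500/9)^{-V/2}\le e^{-2V}$. A wrong check that is not unlucky contains more than $V/4$ corrupted calls, so its charge is at most $4W$ per corrupted call. Consequently, (9) implies

$$x<N_0+4Wk+W\sum_{\text{unlucky checks}}V+\sum_{\text{noisy attempts}}\text{price}. \tag{11}$$

Both sums run over objects completed within the first $x$ calls.

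**Step 3. Bounding the random charges.** Whether a check or a level-1 attempt will finish within the first $x$ calls is known when it starts. We may therefore condition successively in each sum.

For each check,

$$\mathbb E\big[e^{V\mathbf 1\{\text{unlucky}\}}\mid\text{past}\big]\le1+e^{-V}\le e^{1/(16W)}.$$

There are at most $x$ checks. By Markov's inequality, the third term on the right of (11) exceeds $x/4$ with probability at most $e^{-x/(8W)}$.

For a level-1 attempt of price $\pi\le W$,

$$\mathbb E\big[e^{(\pi/W)\mathbf 1\{\text{noisy}\}}\mid\text{past}\big]\le1+\frac{2\pi}{16W}\le e^{\pi/(8W)}.$$

These attempts use disjoint sets of calls, so their prices sum to at most $x$. The last term of (11) therefore also exceeds $x/4$ with probability at most $e^{-x/(8W)}$.

If $x\ge2N_0+8Wk$, then (11) requires one of these two events. This proves (i), and in particular almost sure termination.

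**Step 4. Accuracy at the top level.** Since $V_D\ge16\ell\ge4k$, the error bound of Lemma B.2 applies to every top-level check. Thus

$$\zeta\le2\sigma/3+3Q_{\rm acc},$$

where $Q_{\rm acc}$ belongs to the accepting check.

For each top-level check, $\mathbb P(Q>t\sigma\mid\text{past})\le t^{-4\ell}$ when $t\ge1$. Hence $\mathbb E[Q^{2\ell}\mid\text{past}]\le2\sigma^{2\ell}$.

By (i) with $n=1$, the expected number of calls, and hence of top-level checks, is at most $C_\theta\ell^2$. Bounding $Q_{\rm acc}^{2\ell}$ by the sum over all these checks gives

$$\mathbb EQ_{\rm acc}^{2\ell}\le C_\theta\ell^2\sigma^{2\ell}.$$

Taking the $2\ell$-th root proves (ii). ∎

### B.3 Proof of Theorem 2.6

**Step 1. A pathwise bound.** The task $(\mathcal G_\circ,\mu/8,z)$ has size at most $8K$. By Lemma 2.3, its subtasks have size at most $\ell$, so Theorem 2.5 applies.

Its solution satisfies $\frac\mu8(z-\bar z)\in\mathcal W(\bar z)$. Lemma B.1(a) and (5) give

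$$\|z-\bar z\|\le\|z-z^*\|,\qquad\|\bar z-z^*\|\le\tfrac18\|z-\bar z\|.$$

By (6),

$$\|x_T-z^*\|\le\tfrac14\|z-z^*\|+E/20.$$

Put $\Lambda=\sigma\sqrt T$. Since $\eta_T\le C/(\mu T)$, it suffices to show that $\|E\|_{L^\ell}\le C_\theta\eta_T\Lambda$.

**Step 2. Separating a martingale from the errors.** Let $\zeta_t$ be the error of $(y_t,j_t,\check{\mathcal G}_t)$. Then $\rho_t\le\zeta_t$. Theorem 2.5(ii) and Minkowski's inequality give

$$\Big\|\sum_t\zeta_t^2\Big\|_{L^\ell}\le C_\theta\Lambda^2. \tag{12}$$

For each of the $T\ell$ fresh calls, define

$$\Delta'=\Delta\mathbf 1\{\|\Delta\|\le\Lambda\},\qquad\xi=\Delta'-\mathbb E[\Delta'\mid\text{past}].$$

Then

$$\|\xi\|\le2\Lambda,\qquad\mathbb E[\|\xi\|^2\mid\text{past}]\le\sigma^2,\qquad\|\mathbb E[\Delta'\mid\text{past}]\|\le\sigma^2/\Lambda.$$

Suppose a fresh call at step $t$ is uncorrupted, $\|\Delta\|\le\Lambda$ and $\zeta_t\le\Lambda$. The projection then does nothing, and the projected value has error exactly $\Delta'$. In every other case, its error differs from $\Delta'$ by at most $3\Lambda+\zeta_t$. This is at most $4\Lambda$ if $\zeta_t\le\Lambda$, and at most $4\zeta_t^2/\Lambda$ otherwise.

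Let $\bar\xi_t$ be the average of the $\ell$ vectors $\xi$ at step $t$. Let $Y$ count the fresh calls with $\|\Delta\|>\Lambda$. We obtain

$$\sum_t\|e_t-\bar\xi_t\|\le\frac{4\Lambda}\ell(k+Y)+\frac4\Lambda\sum_t\zeta_t^2+\frac{T\sigma^2}\Lambda. \tag{13}$$

The conditional probabilities of the events counted by $Y$ sum to at most $T\ell\sigma^2/\Lambda^2=\ell$. Applying (8) to the centered indicators gives $\|Y\|_{L^\ell}\le C\ell$. By (12) and $k\le\ell$, the right side of (13) has $L^\ell$ norm at most $C_\theta\Lambda$.

**Step 3. Bounding the martingale terms.** From the definition of $E$,

$$E\le\eta_T\Big(2\sum_t\zeta_t^2\Big)^{1/2}+2\eta_T\sum_t\|e_t-\bar\xi_t\|+\Big(\sum_t\eta_t^2\|\bar\xi_t\|^2\Big)^{1/2}+\max_n\Big|\sum_{t\le n}\eta_t\langle\bar\xi_t,\omega_t\rangle\Big|.$$

Step 2 controls the first two terms.

The third term is the norm of the concatenated vector $(\eta_t\bar\xi_t)_{t\le T}$, which is the final value of a martingale indexed by the fresh calls. The fourth is bounded by the maximal absolute value of a scalar martingale, because $\omega_t$ is determined before the fresh calls of step $t$.

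In both martingales, the increments have norm at most $2\eta_T\Lambda/\ell$, and their conditional second moments sum to at most $\eta_T^2\Lambda^2/\ell$. By (8), both terms have $L^\ell$ norm at most $C\eta_T\Lambda$. ∎

### B.4 Proof of Theorem 2.7

Replacing $\sigma$ by $\sigma\vee\mu\varepsilon$ adds at most $\ell$ inside the bracket of (4). We may thus assume $\nu\ge1$. First run the algorithm without a budget.

**Step 1. Warm start.** Suppose $\ell\ge12K$. The contraction tasks have size at most $\ell$, and $s\ge\ell/(24K)$. Their number $n_0$ satisfies

$$\ell n_0\le C\big(K\log(\Gamma_0/\varepsilon)+\ell\big).$$

By Lemma B.1(b) and Theorem 2.5(ii), the resulting point satisfies

$$\|z-z^*\|_{L^\ell}\le\varepsilon+C_\theta\sigma/\mu\le\Gamma$$

for a suitable $C_3\ge1$. If $\ell<12K$, take $n_0=0$; the bound by $\Gamma=\Gamma_0$ is immediate.

**Step 2. Accuracy.** Iterating Theorem 2.6 gives

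$$\|\hat z-z^*\|_{L^\ell}\le4^{-S}\Gamma+\sum_{i\ge0}4^{-i}\frac{C_\theta2^{i/2}\varepsilon}{\sqrt{C_4}}\le\frac\varepsilon3$$

for a suitable $C_4$. Hence $\mathbb P(\|\hat z-z^*\|>\varepsilon)\le3^{-\ell}$.

**Step 3. Number of calls.** The solver is invoked $n=n_0+\sum_iT_i$ times, and

$$\ell\sum_iT_i\le C_\theta\big((K+\ell)S+\ell\nu\big).$$

If $\ell<12K$, then $(K+\ell)S\le CK\log(\Gamma_0/\varepsilon)$. Otherwise $S\le C_\theta\nu$, so $(K+\ell)S\le C_\theta\ell\nu$. In both cases,

$$n\ell\le C_\theta\big(K\log(\Gamma_0/\varepsilon)+\ell\nu\big).$$

Take $N=\lceil C_\theta n\ell+8W\ell\rceil$, with the constant of Theorem 2.5(i). This budget has the stated order and is exceeded with probability at most $2e^{-\ell}$. The total failure probability is at most $3e^{-\ell}\le\delta$.

Increasing $N$ by $\lceil16W\log(\Gamma_0/\varepsilon)\rceil$ reduces the probability of exceeding it to $2e^{-\ell}\varepsilon^2/\Gamma_0^2$. On that event the output is $z_0$. Therefore

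$$\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2/9+2e^{-\ell}\varepsilon^2\le\varepsilon^2.\qquad∎$$

### B.5 Proof of Proposition 2.9

Take $z_0=0$ and $\mathcal F_\pm(z)=\frac\mu2(z\mp2\varepsilon)^2$. No point is $\varepsilon$-optimal for both functions.

Suppose $N\le2k$. On either noiseless instance, the adversary can answer the first $k$ calls according to $\mathcal F_+$ and the rest according to $\mathcal F_-$. The algorithm then fails with probability at least $1/2$ on one instance. Hence $N>2k$.

Now let $\sigma\ge3\mu\varepsilon$ and $\pi=(2\mu\varepsilon/\sigma)^2\le4/9$. At a query $x$, generate

$$\mu x\mp(2\mu\varepsilon/\pi)\chi,$$

with independent $\chi\sim\mathrm{Bernoulli}(\pi)$. This is unbiased and has variance at most $\sigma^2$. The adversary replaces the first $k$ outputs with $\chi=1$ by $\mu x$.

Couple the two instances. On the event $\mathcal E=\{\sum_{t\le N}\chi_t\le k\}$ their transcripts coincide, so $\mathbb P(\mathcal E)\le2\delta\le1/4$.

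Markov's inequality gives $N\pi\ge\frac34(k+1)$. Also $2\delta\ge(1-\pi)^N\ge e^{-2\pi N}$, so $N\pi\ge\frac13\log(1/\delta)$. Thus

$$\ell\le3(k+1)+\log(1/\delta)\le7N\pi,$$

which is the claim. ∎

### B.6 Proof of Theorem 2.10

Use Algorithm 2 with $\rho=0$, with $b=1$ at every level, and with one call per group in each check. Set

$$m=\lceil(4C_0)^{1/\theta}\rceil,\qquad V_d=8(4C_0m)^d,\qquad s=\lceil\log_7(\Gamma_0/\varepsilon)\rceil.$$

Let $D$ be the least integer with $m^D\ge24Ks$ and $V_D\ge4k$. Apply $\mathrm{Solve}_D$ to the contraction task $(s,z_0)$.

An attempt has at most $2C_0m$ subtasks. The prices $2V_d$ therefore have the covering property of Step 1 in §B.2. There are no unlucky checks or noisy attempts, so the charging argument of Step 2 assigns at most $64C_0m$ to each corruption. The number of calls is at most $2V_D+64C_0mk$.

By minimality of $D$, either $V_{D-1}<4k$ or

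$$V_{D-1}\le8m^{(1+\theta)(D-1)}\le8(24Ks)^{1+\theta}.$$

This gives the stated count. Since $V_D\ge4k$, the final check is exact, and the output has zero defect. Lemma B.1(b) shows that it is $\varepsilon$-optimal. ∎

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 2.3

Each $x_t$ lies in $\mathcal Z$. Hence $\mathcal G_t$ is a field, with constants $\alpha_tL_{\mathcal G}$ and $M_{\mathcal G}+\lambda$. The size bound follows from

$$\alpha_t\eta_t\le\frac{2\cdot10^4}{\lambda T^2},\qquad\eta_t\le\frac{10^4}{\lambda T}.$$

Put $A_t=\sum_{i\le t}\eta_i$. Then $\alpha_t=\eta_t/A_t$, $x_t=A_t^{-1}\sum_{i\le t}\eta_iy_i$ and $2\lambda A_T=10^4$. Define

$$g_t=\mathcal G_t(y_t)+j_t,\qquad\phi(x)=f(x)-f(\bar z)-\langle\nabla f(\bar z),x-\bar z\rangle\ge0.$$

Subtracting the inclusion that defines $\bar z$ and using monotonicity of $h+\partial J$, we get

$$\langle g_t,y_t-\bar z\rangle\ge\langle\nabla\phi(x_t),y_t-\bar z\rangle+\lambda\|y_t-\bar z\|^2.$$

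Since $\eta_t(y_t-\bar z)=A_{t-1}(x_t-x_{t-1})+\eta_t(x_t-\bar z)$, convexity gives

$$\eta_t\langle\nabla\phi(x_t),y_t-\bar z\rangle\ge A_t\phi(x_t)-A_{t-1}\phi(x_{t-1}).$$

Summing and applying Jensen's inequality yields

$$\sum_{t\le n}\eta_t\langle g_t,y_t-\bar z\rangle\ge\lambda A_n\|x_n-\bar z\|^2. \tag{14}$$

Let $w_t'=w_{t-1}-\eta_tg_t$. By the definition of the defect, $\|w_t'-y_t\|\le\frac12\|w_{t-1}-y_t\|+\eta_t\rho_t$. Therefore

$$\begin{aligned}
\|w_t'-\bar z\|^2-\|w_{t-1}-\bar z\|^2
&=\|w_t'-y_t\|^2-\|w_{t-1}-y_t\|^2-2\eta_t\langle g_t,y_t-\bar z\rangle\\
&\le2\eta_t^2\rho_t^2-2\eta_t\langle g_t,y_t-\bar z\rangle.
\end{aligned}$$

Now use $w_t=w_t'-\eta_te_t$, sum over $t$, and apply (14). With $R=\|v-\bar z\|$,

$$\|w_n'-\bar z\|^2+2\lambda A_n\|x_n-\bar z\|^2\le R^2+E^2-2\sum_{t<n}\eta_t\langle e_t,w_t'-\bar z\rangle. \tag{15}$$

We normalize by the running maximum, as in Ivgi et al. [2023]. Put $R_t=\max_{i\le t}\|w_i'-\bar z\|$ and $\omega_t=(w_t'-\bar z)/R_t$, with $0/0=0$. This vector does not involve $\hat{\mathcal G}_t$.

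Because $R_t$ is nondecreasing, summation by parts bounds the last term of (15) by $4R_TE$. Maximizing over $n$ gives $R_T^2\le R^2+E^2+4R_TE$, so $R_T\le R+5E$. The right side of (15) is thus at most $(R+5E)^2$. Taking $n=T$ proves (6).

Finally, $E\le3A_T\bar\rho=15000\bar\rho/\lambda$, which proves (7). ∎

### C.2 Proof of Lemma 2.4

**Step 1. The procedure for a proximal task.** Let the task be $(\mathcal G,\lambda,v)$. Put $\lambda_i=4^i\lambda$, $\mathcal G^0=\mathcal G$ and $v_0=v$.

For $i=0,\dots,I-1$, run Algorithm 1 on $P_i=(\mathcal G^i,\lambda_i,v_i)$ for $2\cdot10^4\cdot2^{I-i}$ steps, and give its subtasks grade $i$. Let $v_{i+1}$ be the output, and set

$$\mathcal G^{i+1}=\mathcal G^i+\lambda_i(\cdot-v_i).$$

Finally, pose $P_I=(\mathcal G^I,\lambda_I,v_I)$ as a single subtask of grade $I$, and return its candidate $(y,j)$.

Since $\sum_{l<i}\lambda_l\le\lambda_i/3$, the size of $P_i$ is at most $2^{-i}m\kappa+1/3$. Also $4m\le2^I\le8m$. Thus $P_I$ has size at most $\kappa/4+1/3\le\kappa$. By Lemma 2.3, all other subtasks have size at most $\kappa/8+1/3\le\kappa$. There are at most $16\cdot10^4m2^{-i}$ subtasks of grade $i$.

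**Step 2. Its defect.** Let $\bar z_i$ solve $P_i$. Put $d_0=\|v-\bar z_0\|$ and $d_{i+1}=\|v_{i+1}-\bar z_i\|$.

The point $\bar z_i$ is a zero of $\mathcal G^{i+1}+\partial J$. Lemma B.1(a) therefore gives $\|v_i-\bar z_i\|\le d_i$ for every $i$. Together with (7), this gives

$$d_{i+1}\le d_i/100+750\bar\rho_i/\lambda_i,\qquad\|v_{i+1}-v_i\|\le d_{i+1}+d_i.$$

Let $\Sigma=\sum_{i=1}^I\lambda_id_i$. Multiplying the first inequality by $\lambda_{i+1}$ and summing, we get $\Sigma\le(\lambda d_0+\Sigma)/25+3000\sum_{i<I}\bar\rho_i$. Hence

$$\Sigma\le\lambda d_0/24+3125\sum_{i<I}\bar\rho_i. \tag{16}$$

Let $r'=\mathcal G^I(y)+j+\lambda_I(y-v_I)$. The definition of the defect and Lemma B.1(a) give

$$\|r'\|\le\tfrac12\lambda_I\|y-v_I\|+\bar\rho_I,\qquad\lambda_I\|y-v_I\|\le\|r'\|+\lambda_Id_I.$$

Thus $\lambda_I\|y-v_I\|\le2\Sigma+2\bar\rho_I$.

The residual for the original task is

$$r=\mathcal G(y)+j+\lambda(y-v)=r'-\sum_{i=1}^I\lambda_i(y-v_i).$$

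We have $\|y-v_i\|\le\|y-v_I\|+2\sum_{l=i}^Id_l$ and $\sum_{i\le l}\lambda_i\le\frac43\lambda_l$. Using (16),

$$\|r\|\le\tfrac{11}6\lambda_I\|y-v_I\|+\bar\rho_I+\tfrac83\Sigma\le7\Sigma+5\bar\rho_I\le\frac{\lambda d_0}3+22000\sum_{i\le I}\bar\rho_i.$$

Lemma B.1(a) also gives $\lambda d_0\le\lambda\|y-v\|+\|r\|$. Consequently,

$$\|r\|\le\tfrac\lambda2\|y-v\|+33000\sum_{i\le I}\bar\rho_i.$$

**Step 3. Contraction tasks.** Let the task be $(s,v)$, with $12Ks\le m\kappa$. Starting from $y_0=v$, form a chain of $n$ contraction tasks $(s',y_{q-1})$ with $ns'\ge2s$, and return the last candidate. Let $\rho_q$ be the defects along the chain.

Apply Lemma B.1(b), together with

$$\mu\|v-z^*\|\le\mu\|y_n-v\|+\|\mathcal G_\circ(y_n)+j_n\|\qquad\text{and}\qquad(49^s-1)^{-1}\le8^{-s}.$$

The returned candidate has defect at most $3\sum_q7^{q-n}\rho_q$ for $(s,v)$. These coefficients sum to at most $7/2$.

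If $\kappa\ge12K$, take $s'=\lfloor\kappa/(12K)\rfloor\ge s/(2m)$ and $n=\lceil4m\rceil$. Pose the links of the chain as subtasks of grade zero.

If $\kappa<12K$, take $s'=1$ and $n=2s$. The defect of a candidate for $(1,y_{q-1})$ is at most its defect for the proximal task $(\mathcal G_\circ,\mu/12,y_{q-1})$. That task has size at most $12K=m'\kappa$, where $1<m'\le m/s$. Reduce each such task by Steps 1 and 2, with $m'$ in place of $m$.

In total there are at most $32\cdot10^4m2^{-i}$ subtasks of grade $i$. Collecting errors of equal grade gives a defect of at most $\frac72\cdot33000\sum_i\bar\rho_i$. Both constants are below $C_0$. ∎

### C.3 Proofs of Lemmas B.1 and B.2

*Proof of Lemma B.1.* The first claim in (a) follows from $\lambda$-strong monotonicity. For the second, monotonicity of $\mathcal G+\partial J$ gives $\langle v-\bar z,\bar z-z'\rangle\ge0$. Hence $\|v-z'\|^2\ge\|v-\bar z\|^2$.

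For (b), put $g_q=\mathcal G_\circ(y_q)+j_q\in\mathcal W(y_q)$. By (5),

$$\|g_q\|\le8^{-s}\big(\|g_q\|+\mu\|y_{q-1}-z^*\|\big)+\rho_q.$$

Since $(8^s-1)^{-1}\le7^{-s}$,

$$\mu\|y_q-z^*\|\le\|g_q\|\le7^{-s}\mu\|y_{q-1}-z^*\|+2\rho_q.$$

Iterating proves the claim. ∎

*Proof of Lemma B.2.* Fewer than $V/4$ noise averages have norm greater than $Q$. If at most $V/4$ calls are corrupted, then more than half of the observed means lie within $Q$ of $\mathcal G(y)$.

A ball of radius $2Q$ about any of these means contains them all, so the selected ball has radius at most $2Q$. Since it contains a majority, it contains one of these means. Its center is therefore within $3Q$ of $\mathcal G(y)$.

Each noise average has conditional second moment at most $\sigma^2/(C_1b)=\rho^2/C_1$. Chebyshev's inequality, successive conditioning and a union bound over sets of $V/4$ groups give

$$\mathbb P(Q>t\rho)\le2^V(C_1t^2)^{-V/4}=\Big(\frac4{t\sqrt{C_1}}\Big)^{V/2}\le(500t)^{-V/2}.\qquad∎$$
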